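# An Aggregation Approach to Generalized Semi-infinite Programs with Convex Quadratic Lower Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized semi-infinite programs of Levitin and Tichatschke, in which the objective and $k$ constraints contain optimal values of convex quadratic programs. Let the right-hand sides of these programs vary in an affine space of dimension $r$. Suppose that the index sets are nonempty, the problem has a feasible point of finite value, and the data satisfy known bounds. Then an $\varepsilon$-feasible, $\varepsilon$-optimal point can be obtained from $O(\varepsilon^{-(r+k)/2})$ convex problems and a proportional number of auxiliary problems whose size depends only on $k$. The constant depends on $r$, $k$ and a multiplier bound, and no constraint qualification is needed. In contrast, branch-and-bound with convex minorants of the separate bilinear terms may need order $\varepsilon^{-r}$ convex problems already for $k=1$. For deterministic methods that access the upper-level set only through convex minimization, the best exponent exceeds $r/2$ by an amount of exact order $\min\{r,k\}$.

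**Key words:** Constraint aggregation, Fixed points, Global optimization, Oracle complexity, Semi-infinite optimization

## 1. Introduction

Surveys of generalized semi-infinite programming are given by Stein (2012) and Djelassi et al. (2021). Convex lower-level problems can be eliminated by duality. This is used for local methods in Diehl et al. (2013) and Cipolla et al. (2026), and for global ones in Harwood and Barton (2016). Global methods based on discretization and on semidefinite relaxation are developed in Mitsos and Tsoukalas (2015) and Hu et al. (2025), respectively. Even the linear case is NP-hard (Nohadani and Sharma, 2018).

We consider the problem of Levitin and Tichatschke (1998),

$$c_0(x)+m_0(x)\to\min,\qquad x\in\mathcal X,\quad c_i(x)+m_i(x)\le0\ \ (i\in I),\tag{1.1}$$

where $I=\{1,\dots,k\}$ and, for $i\in I':=\{0\}\cup I$,

$$m_i(x):=\sup\{\tfrac12\langle G_iz,z\rangle+\langle\ell_i+H_ix,z\rangle: z\in D_i(x)\},\tag{1.2}$$

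$$D_i(x):=\{z:\langle p_{is},z\rangle+q_{is}(x)\le0\ (s\in S_{i1}),\ \ \langle p_{is},z\rangle+q_{is}(x)=0\ (s\in S_{i2})\}.\tag{1.3}$$

All spaces are Euclidean and the sets $S_i:=S_{i1}\cup S_{i2}$ are finite. Let $\mu^*$ be the optimal value. A point $x\in\mathcal X$ is an *$\varepsilon$-solution* if

$$c_0(x)+m_0(x)\le\mu^*+\varepsilon,\qquad c_i(x)+m_i(x)\le\varepsilon\quad(i\in I).$$

The main theorem of Levitin and Tichatschke (their Theorem 4.1) converts (1.1), under a constraint qualification, into a problem that is convex apart from one bilinear term for each $i\in I'$. Branch-and-bound then yields an $\varepsilon$-solution from finitely many convex problems. Their number is not estimated there.

To discuss this number, let $r(J)$, for $J\subset I'$, be the dimension of the affine hull of

$$\{(q_{is}(x))_{i\in J,\,s\in S_i}:x\in\mathcal X\},$$

and put $r:=r(I')$. Always $r\le\sum_i|S_i|$, and $r\le\dim\mathcal X$ if the $q_{is}$ are affine.

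The best bounds that we can derive from the literature come from two techniques of low-rank optimization (cf. Konno et al., 1997). Fixing the $r$ parameters on a grid takes $O(\varepsilon^{-r})$ convex problems. Alternatively, a quadratic function with $t$ negative eigenvalues can be handled by $O(\varepsilon^{-t/2})$ convex problems (Vavasis, 1992; Luo et al., 2019). Applied to each bilinear term, this gives the exponent $\frac12\sum_i r(\{i\})$. If all index sets depend on the same $r$ parameters, the second exponent is $(k+1)r/2$. Thus a single constraint already raises the available exponent from $r/2$ to $r$.

We show that each constraint costs at most $1/2$. Under the convexity, feasibility and boundedness Assumptions A–D below, which are weaker than those of Levitin and Tichatschke, every partition $\mathcal J$ of $I'$ gives a method with the exponent

$$\kappa(\mathcal J):=\tfrac12\sum_{J\in\mathcal J}\bigl(r(J)+|J|-1\bigr).\tag{1.4}$$

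Besides the convex problems, the method solves a proportional number of quadratic problems on a simplex of dimension at most $k$. The partition into singletons gives the second bound above. The partition $\{I'\}$ gives $(r+k)/2$, which improves on $r$ whenever $k<r$.

The idea is that a weighted sum of the bilinear terms has only $r$ concave directions. Aggregation of constraints goes back to Glover (1965) and generally leaves a duality gap (cf. Müller et al., 2022). We close the gap by joining the solutions for neighbouring weights and applying Brouwer's theorem. This step is modelled on the welfare weights of Negishi (1960) and on simplicial fixed-point methods (Todd, 1976). For systems of quadrics, topological arguments on the set of weights appear in Agrachev and Lerario (2012) and Blekherman and Dunbar (2024).

Section 2 contains the assumptions and the passage to a bilinear problem. Section 3 gives, for compact $\mathcal X$, an exact reduction to a convex problem with $r+k$ parameters. The main result is Theorem 4.1. Section 5 shows that the original branch-and-bound approach cannot attain our bound when $k=1<r$, and that an excess of order $\min\{r,k\}$ over $r/2$ is unavoidable in an oracle model.

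## 2. Assumptions and the lifted problem

ASSUMPTION A. The set $\mathcal X$ is closed and convex. The functions $c_i$ and $-q_{is}$ are continuous and convex on $\mathcal X$, and $q_{is}$ is affine for $s\in S_{i2}$. The operators $G_i$ are symmetric and negative semi-definite, and the $H_i$ are linear.

ASSUMPTION B. $D_i(x)\ne\emptyset$ for all $x\in\mathcal X$ and $i\in I'$.

ASSUMPTION C. Problem (1.1) has a feasible point with finite objective value.

ASSUMPTION D. A lower bound for $c_0$ and upper bounds for $\|\ell_i+H_ix\|$ and $|q_{is}(x)|$ on $\mathcal X$ are known.

These assumptions are in force throughout Sections 2–4. The constraint qualification of Levitin and Tichatschke implies Assumption B. Unlike B, it forces $D_i(x)$ to be unbounded whenever $S_{i1}\neq\emptyset$.

Let $P_i$ be the matrix with rows $p_{is}$, let $q_i:=(q_{is})_{s\in S_i}$, and let $\mathcal Y_i:=\mathbb R_+^{S_{i1}}\times\mathbb R^{S_{i2}}$. The function

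$$\pi_i(x,y):=\sup_z\{\tfrac12\langle G_iz,z\rangle+\langle\ell_i+H_ix-P_i^Ty,z\rangle\}$$

is nonnegative and convex. It is finite exactly when $\ell_i+H_ix-P_i^Ty\in\operatorname{range}G_i$, and there it is quadratic (Levitin and Tichatschke, 1998, Proposition 3.1). Weak duality gives

$$m_i(x)\le\pi_i(x,y)-\langle y,q_i(x)\rangle\qquad(x\in\mathcal X,\ y\in\mathcal Y_i).\tag{2.1}$$

The following consequence of Hoffman's error bound is standard.

PROPOSITION 2.1. *There is a number $N_i$, depending only on $G_i$, the system matrix $P_i$ and the bounds in Assumption D, with the following property. If $x\in\mathcal X$ and $m_i(x)<\infty$, then equality holds in (2.1) for some $y\in\mathcal Y_i$ with $\|y\|_\infty\le N_i$.*

*Proof.* A quadratic function bounded above on a nonempty polyhedron attains its maximum (Frank and Wolfe, 1956). Hence (1.2) has a Karush–Kuhn–Tucker pair. Let $A$ be its active set, and consider the linear system in $(z,y)$

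$$P_i^Ty-G_iz=\ell_i+H_ix,\qquad z\in D_i(x),\qquad y\in\mathcal Y_i,$$
$$\langle p_{is},z\rangle=-q_{is}(x)\ \ (s\in A),\qquad y_s=0\ \ (s\notin A).$$

This system is solvable, and each solution gives equality in (2.1). By Hoffman (1952), a solvable linear system has a solution whose norm is at most a constant, depending only on the matrix, times the norm of the right-hand side. Only finitely many matrices occur, and the right-hand sides are bounded. □

Fix a partition $\mathcal J$ of $I'$. By the definition of $r(J)$ and Assumption D, we can write

$$-q_i(x)=b_i+B_i\,\omega_J(x)\quad(i\in J\in\mathcal J),\qquad\omega_J:\mathcal X\to[-1,1]^{r(J)}.$$

We regard the vectors $b_i$, the matrices $B_i$ and the numbers $N_i$ as given. Choose $M>0$ such that $\|B_i^Ty\|_\infty\le M$ whenever $\|y\|_\infty\le N_i$.

Let $K$ be the set of all $\xi=(x,(y_i)_{i\in I'},(w_J)_{J\in\mathcal J})$ such that $x\in\mathcal X$ and, for $i\in J\in\mathcal J$,

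$$y_i\in\mathcal Y_i,\quad\|y_i\|_\infty\le N_i,\quad\ell_i+H_ix-P_i^Ty_i\in\operatorname{range}G_i,\quad w_J\in[-1,1]^{r(J)},$$
$$-q_{is}(x)\le(b_i+B_iw_J)_s\ \ (s\in S_{i1}),\qquad-q_{is}(x)=(b_i+B_iw_J)_s\ \ (s\in S_{i2}).$$

The set $K$ is closed and convex. For $i\in J$ define on $K$

$$a_i:=M^{-1}B_i^Ty_i,\qquad\varphi_i(\xi):=c_i(x)+\pi_i(x,y_i)+\langle y_i,b_i\rangle,$$
$$f_i(\xi):=\varphi_i(\xi)+M\langle a_i,w_J\rangle.$$

Then $\|a_i\|_\infty\le1$, and $\varphi_i$ is convex and continuous. Since $\pi_0\ge0$, Assumption D provides a lower bound $\underline\mu$ for $f_0$ on $K$.

PROPOSITION 2.2. *For all $\xi\in K$ and $i\in I'$ we have $c_i(x)+m_i(x)\le f_i(\xi)$. If $x\in\mathcal X$ and all $m_i(x)$ are finite, then $x$ is the first component of some $\xi\in K$ for which equality holds for all $i$.*

*Proof.* On $K$ we have $-\langle y_i,q_i(x)\rangle\le\langle y_i,b_i+B_iw_J\rangle$, so the inequality follows from (2.1). For equality, take $w_J=\omega_J(x)$ and the vectors $y_i$ of Proposition 2.1. □

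In particular, $\mu^*$ is finite and equals $\inf\{f_0(\xi):\xi\in K,\ f_i(\xi)\le0\ (i\in I)\}$.

## 3. Aggregation of the bilinear terms

Let $\Delta_J$ be the simplex of probability vectors on $J$, and let $\Lambda:=\prod_{J\in\mathcal J}\Delta_J\subset\mathbb R^{I'}$. For $\lambda\in\Delta_J$, $\tau\in\mathbb R^{r(J)}$ and $\gamma\ge\frac14$ put

$$u_J(\xi,\lambda):=\sum_{i\in J}\lambda_ia_i-w_J,\qquad L_J^\gamma(\xi,\lambda,\tau):=\sum_{i\in J}\lambda_if_i(\xi)+\gamma M\|u_J(\xi,\lambda)-\tau\|^2.$$

If $\lambda\in\Delta_J$ and $0\notin J$, we read $\lambda_0$ as $0$. The identity

$$\langle a,w\rangle+\tfrac14\|a-w-\tau\|^2=\tfrac14\|a+w\|^2-\tfrac12\langle a-w,\tau\rangle+\tfrac14\|\tau\|^2\tag{3.1}$$

shows that $L_J^\gamma$ is convex in $\xi$. For fixed $\xi$ and $\tau$ it is also convex in $\lambda$.

For finitely many points $\xi^j\in K$, a probability vector $\theta=(\theta_j)$ and $i\in J$, define

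$$F_i(\theta):=\sum_j\theta_j\varphi_i(\xi^j)+M\Big\langle\sum_j\theta_ja_i^j,\ \sum_j\theta_jw_J^j\Big\rangle.\tag{3.2}$$

This is a quadratic polynomial in $\theta$.

PROPOSITION 3.1. *For all $i\in I'$, $J\in\mathcal J$, $\lambda\in\Delta_J$ and $\tau\in\mathbb R^{r(J)}$,*

$$f_i\Big(\sum_j\theta_j\xi^j\Big)\le F_i(\theta),\qquad\sum_{l\in J}\lambda_lF_l(\theta)\le\sum_j\theta_jL_J^{1/4}(\xi^j,\lambda,\tau).$$

*Proof.* The first inequality is the convexity of $\varphi_i$. For the second, put $\bar a=\sum_j\theta_j\sum_l\lambda_la_l^j$ and $\bar w=\sum_j\theta_jw_J^j$. Add the nonnegative term $\frac M4\|\bar a-\bar w-\tau\|^2$ to the left-hand side and apply Jensen's inequality to the convex function (3.1). □

The next statement is a form of the classical Gale–Nikaido–Debreu lemma.

PROPOSITION 3.2. *Let $g:\Lambda\to\mathbb R^{I'}$ be continuous, with $\sum_{i\in J}\lambda_ig_i(\lambda)\le0$ for all $\lambda\in\Lambda$ and $J\in\mathcal J$. Then there is a $\lambda\in\Lambda$ such that $g_i(\lambda)\le0$ for all $i\in I'$.*

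*Proof.* By Brouwer's theorem, some $\lambda$ is the projection of $\lambda+g(\lambda)$ onto $\Lambda$. Hence $\langle g(\lambda),\lambda'-\lambda\rangle\le0$ for all $\lambda'\in\Lambda$. Given $i\in J$, let $\lambda'$ equal the unit vector $e_i$ on $J$ and $\lambda$ elsewhere. Then $g_i(\lambda)\le\sum_{l\in J}\lambda_lg_l(\lambda)\le0$. □

For $\mathcal J=\{I'\}$ we drop the index $J$ and introduce the value of a convex problem with $r+k$ parameters,

$$\psi(\lambda,\tau):=\inf_{\xi\in K}L^{1/4}(\xi,\lambda,\tau).$$

This function determines $\mu^*$ without any gap.

THEOREM 3.1. *Let Assumptions A–D hold, let $\mathcal X$ be compact and let $\mathcal J=\{I'\}$. Then $\mu^*\le\mu$ if and only if there is a continuous map $\tau:\Lambda\to\mathbb R^r$ with*

$$\psi(\lambda,\tau(\lambda))\le\lambda_0\mu\qquad\forall\lambda\in\Lambda.$$

*Proof.* The set $K$ is compact. If $\mu^*\le\mu$, there is therefore a $\xi^*\in K$ with $f_0(\xi^*)\le\mu$ and $f_i(\xi^*)\le0$ for $i\in I$. Take $\tau(\lambda)=u(\xi^*,\lambda)$.

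Conversely, let $\tau$ be given and let $\delta>0$. By continuity and compactness, there are finitely many relatively open sets $U_j$ covering $\Lambda$, and points $\xi^j\in K$, such that

$$L^{1/4}(\xi^j,\lambda,\tau(\lambda))<\lambda_0\mu+\delta\qquad(\lambda\in U_j).$$

Let $\theta(\lambda)$ be a continuous partition of unity subordinate to this cover. By Proposition 3.1, the functions

$$g_0=F_0(\theta(\lambda))-\mu-\delta,\qquad g_i=F_i(\theta(\lambda))-\delta\quad(i\in I)$$

satisfy the hypothesis of Proposition 3.2. We obtain a point of $K$ with $f_0\le\mu+\delta$ and $f_i\le\delta$ for $i\in I$. Letting $\delta\to0$ and using compactness gives $\mu^*\le\mu$. □

## 4. Reduction to finitely many convex problems

We return to an arbitrary partition and do not assume compactness. The aim is to discretize both $\lambda$ and $\tau$ with a step of order $\sqrt\varepsilon$. Such a change in $\lambda$ alters $\sum\lambda_if_i$ by an amount of order $\sqrt\varepsilon$, which is too large. We therefore impose the aggregated inequality on a whole neighbourhood of each grid weight.

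Put

$$d:=k+1-|\mathcal J|,\qquad\rho:=\sum_{J\in\mathcal J}r(J),\qquad\frac1h:=\max\Big\{1,\Big\lceil\sqrt{10M\rho/\varepsilon}\,\Big\rceil\Big\},\qquad n:=\frac{k+1}h.$$

Then $d=\dim\Lambda$, $d+\rho=2\kappa(\mathcal J)$ and $5M\rho h^2\le\varepsilon/2$. Let $\Gamma:=(h\mathbb Z\cap[-2,2])^\rho$, and write its elements as $\tau=(\tau_J)_{J\in\mathcal J}$.

Use the partial sums of each $\lambda_J$ as coordinates on $\Lambda$. Then $\Lambda$ is a union of simplices of the Freudenthal–Kuhn triangulation of $[0,1]^d$ with step $1/n$ (Todd, 1976). The resulting triangulation of $\Lambda$ has at most $(n+1)^d$ vertices and at most $d!\,n^d$ simplices of dimension $d$. Two vertices $\nu,\nu'$ of one simplex differ in the partial sums by $\pm1/n$ times a 0–1 vector. Hence

$$|\nu_i-\nu_i'|\le1/n\quad(i\in I'),\qquad\|\nu_J-\nu'_J\|_1\le h\quad(J\in\mathcal J).\tag{4.1}$$

For a vertex $\nu$ put $\nu_i^-:=\max\{\nu_i-1/n,0\}$ and

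$$\lambda^{\nu,i}:=\nu_J^-+(1-\|\nu_J^-\|_1)\,e_i\in\Delta_J\qquad(i\in J).$$

Since $1-\|\nu_J^-\|_1=\|\nu_J-\nu_J^-\|_1\le h$, we have

$$\|\lambda^{\nu,i}-\nu_J\|_1\le2h.\tag{4.2}$$

If $\lambda$ lies in a simplex with vertex $\nu$, then $\lambda\ge\nu^-$ by (4.1), and so

$$\lambda_J\in\operatorname{conv}\{\lambda^{\nu,i}:i\in J\}.\tag{4.3}$$

The method has three steps.

**Step 1.** For each vertex $\nu$ and each $\tau\in\Gamma$, consider the convex problem in $(\xi,\mu)$

$$\begin{aligned}&\mu\to\min,\qquad\xi\in K,\quad\mu\ge\underline\mu,\\&L_J^{1/2}(\xi,\lambda^{\nu,i},\tau_J)\le\lambda_0^{\nu,i}\mu+\tfrac92M\rho h^2\qquad(i\in J\in\mathcal J).\end{aligned}\tag{4.4}$$

If it is feasible, compute a feasible point $(\xi(\nu,\tau),\mu(\nu,\tau))$ whose value is within $\varepsilon/4$ of the infimum.

**Step 2.** Take each simplex, with vertices $\nu^0,\dots,\nu^d$, and each choice of $\tau^0,\dots,\tau^d\in\Gamma$ such that $\|\tau^j-\tau^0\|_\infty\le h$ and all points $\xi^j:=\xi(\nu^j,\tau^j)$ exist. With $F_i$ from (3.2), solve

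$$F_0(\theta)\to\min,\qquad\theta\ge0,\quad\sum_{j=0}^d\theta_j=1,\quad F_i(\theta)\le\varepsilon\ \ (i\in I).\tag{4.5}$$

**Step 3.** Among the feasible problems (4.5), select one with the least value. Return the $x$-component of $\sum_j\theta_j\xi^j$ for its solution $\theta$.

The problems (4.5) are nonconvex, but have at most $k+1$ variables. A polynomial optimization problem with a fixed number of variables and constraints and fixed degrees can be solved exactly, in real algebraic numbers, with a bounded number of arithmetic operations and comparisons (Basu et al., 2006, Chapter 14). Once its coefficients are formed, the cost of (4.5) thus depends only on $k$. For $k=1$ the quadratic formula suffices.

THEOREM 4.1. *Let Assumptions A–D hold, let $\mathcal J$ be a partition of $I'$ and let $\varepsilon>0$. Then Steps 1–3 return an $\varepsilon$-solution of Problem (1.1). The number of convex problems (4.4) is at most*

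$$\mathcal N:=\Big(\frac{k+1}h+1\Big)^d\Big(\frac4h+1\Big)^\rho\le C\Big(1+\frac M\varepsilon\Big)^{\kappa(\mathcal J)},$$

*where $C$ depends only on $k$ and $\rho$. The number of problems (4.5) is at most $d!\,3^{\rho d}\mathcal N$.*

*Proof.* The counts follow from the construction. By Propositions 2.2 and 3.1, it remains to show that some problem (4.5) has a feasible point with $F_0\le\mu^*+\varepsilon$.

By Proposition 2.2 there is a $\hat\xi\in K$ with

$$\hat\mu:=f_0(\hat\xi)\le\mu^*+\varepsilon/4,\qquad f_i(\hat\xi)\le0\quad(i\in I).$$

Since $\|a_i\|_\infty\le1$ and $\|w_J\|_\infty\le1$, the map $u_J(\hat\xi,\cdot)$ takes values in $[-2,2]^{r(J)}$ and satisfies

$$\|u_J(\hat\xi,\lambda)-u_J(\hat\xi,\lambda')\|_\infty\le\|\lambda-\lambda'\|_1.$$

For each vertex $\nu$, define $\tau^\nu\in\Gamma$ by rounding the coordinates of the vectors $u_J(\hat\xi,\nu_J)$ down to multiples of $h$. By (4.1), $\|\tau^\nu-\tau^{\nu'}\|_\infty\le h$ for any two vertices of one simplex. By (4.2),

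$$\|u_J(\hat\xi,\lambda^{\nu,i})-\tau_J^\nu\|_\infty\le3h.$$

Hence $(\hat\xi,\hat\mu)$ is feasible in (4.4) for $(\nu,\tau^\nu)$. So $\xi^\nu:=\xi(\nu,\tau^\nu)$ exists, and

$$\mu(\nu,\tau^\nu)\le\mu':=\mu^*+\varepsilon/2.$$

Let $T$ be a simplex with vertices $\nu^0,\dots,\nu^d$, and let $\lambda\in T$. Write $\xi^j$ and $\tau^j$ for $\xi^{\nu^j}$ and $\tau^{\nu^j}$. The left-hand side of the aggregated inequality in (4.4) is convex in the weight, and the right-hand side is affine in it. Therefore (4.3) yields

$$L_J^{1/2}(\xi^j,\lambda_J,\tau_J^j)\le(\lambda_J)_0\,\mu'+\tfrac92M\rho h^2.$$

For every vector $u$ we have

$$\tfrac14\|u-\tau_J^0\|^2\le\tfrac12\|u-\tau_J^j\|^2+\tfrac12\|\tau_J^j-\tau_J^0\|^2\le\tfrac12\|u-\tau_J^j\|^2+\tfrac12\rho h^2.$$

We may thus pass to the common parameter $\tau^0$:

$$L_J^{1/4}(\xi^j,\lambda_J,\tau_J^0)\le(\lambda_J)_0\,\mu'+5M\rho h^2\le(\lambda_J)_0\,\mu'+\varepsilon/2\qquad(j=0,\dots,d).$$

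Let $\theta(\lambda)$ be the barycentric coordinates of $\lambda$ in $T$. Proposition 3.1 gives

$$\sum_{i\in J}\lambda_iF_i(\theta(\lambda))\le(\lambda_J)_0\,\mu'+\varepsilon/2\qquad(J\in\mathcal J).\tag{4.6}$$

Each vertex $\nu$ carries the same point $\xi^\nu$ in all simplices containing it. Consequently the functions $F_i(\theta(\lambda))$ agree on common faces and are continuous on $\Lambda$. By (4.6), Proposition 3.2 applies to

$$g_0=F_0(\theta(\lambda))-\mu'-\varepsilon/2,\qquad g_i=F_i(\theta(\lambda))-\varepsilon/2\quad(i\in I).$$

It gives a $\lambda$ with $F_0\le\mu^*+\varepsilon$ and $F_i\le\varepsilon/2$ for $i\in I$. A simplex containing this $\lambda$, together with the parameters $\tau^\nu$ of its vertices, is among the choices of Step 2. □

COROLLARY 4.1. *Under Assumptions A–D, an $\varepsilon$-solution can be found from*

$$O\big((1+M/\varepsilon)^{\,r/2+\min\{r,k\}/2}\big)$$

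*convex problems and at most a proportional number of problems (4.5). Here $M$ belongs to $\mathcal J=\{I'\}$, and the constants depend only on $r$ and $k$.*

*Proof.* For $k<r$ apply Theorem 4.1. For $k\ge r$ use the usual grid. Cover $[-1,1]^r$ by $O((1+M/\varepsilon)^r)$ cubes on which $|M\langle a_i,w-\bar w\rangle|\le\varepsilon/4$, where $\bar w$ is the centre of the cube. For each cube, minimize $\varphi_0+M\langle a_0,\bar w\rangle$ to accuracy $\varepsilon/4$ over the points of $K$ with $w$ in the cube and $\varphi_i+M\langle a_i,\bar w\rangle\le\varepsilon/4$ for $i\in I$. The cube belonging to $\hat\xi$ gives a value of at most $\mu^*+3\varepsilon/4$. Any point found with such a value yields an $\varepsilon$-solution. □

## 5. Lower bounds for the number of convex problems

In this section $r\ge1$, $G_i=0$ and $D_i(x)=\{z\in\mathbb R^r:z\le w\}$, where $w$ is a part of $x$. The letters $a$, $a_i$, $w$ now denote components of $x$, and $e$ is the vector of ones. We use that $\max\{\langle a,z\rangle:z\le w\}=\langle a,w\rangle$ for $a\ge0$.

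We first examine branch-and-bound. Let $k=1$, $x=(a,w,t)\in\mathcal X=[0,1]^r\times[0,1]^r\times[0,r]$, and

$$c_0=-t,\qquad m_0=\langle a,w\rangle,\qquad c_1=t-\langle e,w\rangle,\qquad m_1=\langle e-a,w\rangle.$$

The assumptions of Levitin and Tichatschke hold, and $\mu^*=0$. Their reduced problem is

$$\begin{aligned}&-t+\langle y_0,v_0\rangle\to\min,\qquad t-\langle e,w\rangle+\langle y_1,v_1\rangle\le0,\\&x\in\mathcal X,\qquad y_0=a,\quad y_1=e-a,\qquad w\le v_i\le e\ \ (i=0,1).\end{aligned}\tag{5.1}$$

By a *cell* we mean any convex set of vectors $(y_0,v_0,y_1,v_1)$, together with convex minorants $g_i$ of $\langle y_i,v_i\rangle$ on it. Its *bound* is the optimal value of (5.1), restricted to the cell and with $g_i$ in place of $\langle y_i,v_i\rangle$.

PROPOSITION 5.1. *If a family of cells covers the feasible vectors $(y_0,v_0,y_1,v_1)$ of (5.1) and all bounds are at least $-\delta$, where $\delta>0$, then it has at least $C_r\delta^{-r}$ members. Here $C_r>0$ depends only on $r$.*

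*Proof.* For a given cell, let $E$ be the convex set of all $(a,w)\in[0,1]^{2r}$ such that $(a,w,e-a,w)$ lies in the cell. These sets cover $[0,1]^{2r}$.

Take two points of $E$, with midpoint $(\bar a,\bar w)$ and difference $(a',w')$, and put $\eta=\frac14\langle a',w'\rangle$. The mean of $\langle a,w\rangle$ over the two points is $\langle\bar a,\bar w\rangle+\eta$. At the midpoint, the minorant property and convexity therefore give

$$g_0\le\langle\bar a,\bar w\rangle+\min\{0,\eta\},\qquad g_1\le\langle e-\bar a,\bar w\rangle-\max\{0,\eta\}.$$

With $t=\langle\bar a,\bar w\rangle+\max\{0,\eta\}\in[0,r]$, the midpoint is feasible in the relaxation and has value at most $-|\eta|$. Hence $|\langle a',w'\rangle|\le4\delta$ on the closure $E'$ of $E-E$.

Suppose $E$ has positive volume, and let $B$ be the unit ball of $\mathbb R^{2r}$. By John's theorem for symmetric convex bodies, $AB\subset E'\subset\sqrt{2r}\,AB$ for some matrix $A$. The symmetric matrix $Q$ of the form $\langle a,w\rangle$ has $|\det Q|=4^{-r}$, and $\|A^TQA\|\le4\delta$. Thus $|\det A|\le(8\delta)^r$, and $\operatorname{vol}E\le(16r\delta)^r\operatorname{vol}B$. □

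Every $\varepsilon$-feasible point of this example has objective value at least $-\varepsilon$. A method that stops when all bounds are within $\varepsilon$ of such a value therefore needs $C_r(2\varepsilon)^{-r}$ cells, whatever its branching rule. Theorem 4.1 needs $O(\varepsilon^{-(r+1)/2})$ convex problems.

Next we show that the dependence on $k$ cannot be removed. We need a rough curve whose increments have a prescribed sign. Its existence is suggested by the vertical curves of Hausdorff dimension greater than two in the Heisenberg group (Antonelli and Young, 2024). We give a direct construction.

PROPOSITION 5.2. *Let $\sigma=1/170$. There are functions $\alpha,\beta,\zeta:[0,1]\to\mathbb R$ with $|\alpha|,|\beta|\le3$ and $|\zeta|\le121$ such that*

$$\Phi(t,t'):=\zeta(t')-\zeta(t)+\alpha(t)\big(\beta(t')-\beta(t)\big)$$

*satisfies $(t'-t)\,\Phi(t,t')\ge|t'-t|^{2-\sigma}$ for all $t,t'\in[0,1]$.*

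*Proof.* Let $\vartheta=121/120$, so that $\vartheta\ge4^\sigma$. Put $A_n=(\sqrt\vartheta/2)^n$, so that $4^nA_n^2=\vartheta^n$. For $N\in\mathbb N$ define

$$\alpha_N(t)=\sum_{n=0}^NA_n\cos4^nt,\qquad\beta_N(t)=\sum_{n=0}^NA_n\sin4^nt,$$
$$\zeta_N(t)=\frac t2\sum_{n=-\infty}^N\vartheta^n-\int_0^t\alpha_N\,d\beta_N.$$

Then $|\alpha_N|,|\beta_N|\le3$. The corresponding function $\Phi_N$ is

$$\Phi_N(t,t')=\frac{t'-t}2\sum_{n=-\infty}^N\vartheta^n-\sum_{n,l=0}^NA_nA_lR_{nl},\qquad R_{nl}:=\int_t^{t'}(\cos4^ns-\cos4^nt)\,d(\sin4^ls).$$

Let $\delta=|t'-t|>0$ and $\chi_n=\min\{1,4^n\delta\}$. We claim that

$$\begin{aligned}|R_{nn}-\tfrac124^n(t'-t)|&\le3&&\text{if }4^n\delta>1,\\|R_{nl}|&\le3\chi_n\chi_l&&\text{for all other pairs }(n,l).\end{aligned}\tag{5.2}$$

The first line follows from

$$R_{nn}=\tfrac124^n(t'-t)+\big[\tfrac14\sin(2\cdot4^ns)-\cos4^nt\,\sin4^ns\big]_{s=t}^{t'}.$$

If $4^n\delta\le1$ and $4^l\delta\le1$, then $|R_{nl}|\le\frac124^{n+l}\delta^2$, as required.

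In the remaining case $n\ne l$. Let $\omega<\omega'$ be the two frequencies $4^n$, $4^l$, so that $\omega'\ge4\omega$ and $\omega'\delta>1$. We have

$$R_{nl}=\omega\int_t^{t'}\cos\omega s\cos\omega's\,ds-\cos\omega't\,(\sin\omega t'-\sin\omega t)\qquad(n>l),$$
$$R_{nl}=\omega\int_t^{t'}\sin\omega s\sin\omega's\,ds+\sin\omega't'\,(\cos\omega t'-\cos\omega t)\qquad(n<l),$$

the latter by partial integration. In each line the first term is bounded in modulus both by $\omega\delta$ and by $\frac\omega{\omega'-\omega}+\frac\omega{\omega'+\omega}<1$. The second term is bounded by $\min\{2,\omega\delta\}$. This proves (5.2).

Let $p\ge0$ be the largest integer $p\le N$ with $4^p\delta\le1$. Since $\frac12\sum_{n\le p}\vartheta^n=60\vartheta^{p+1}$, (5.2) gives

$$|\Phi_N(t,t')-60\vartheta^{p+1}(t'-t)|\le3\Big(\sum_{n=0}^NA_n\chi_n\Big)^2.$$

The terms with $n\le p$ sum to at most $2(2\sqrt\vartheta)^p\delta\le2\sqrt{\vartheta^{p+1}\delta}$. Terms with $n>p$ occur only if $4^{p+1}\delta>1$, and then they sum to at most $2.1A_{p+1}\le2.1\sqrt{\vartheta^{p+1}\delta}$. As $3\cdot4.1^2<51$, we obtain

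$$9\vartheta^{p+1}\delta\le\operatorname{sign}(t'-t)\,\Phi_N(t,t')\le111\vartheta^{p+1}\delta.$$

Because $\vartheta^{p+1}\delta\le\vartheta$, it follows that $|\Phi_N|\le112$. Hence

$$|\zeta_N(t)|=|\Phi_N(0,t)-\alpha_N(0)\beta_N(t)|\le121.$$

If $4^N\delta>1$, then $4^{p+1}\delta>1$ and so $\vartheta^{p+1}\ge\delta^{-\sigma}$. Thus, for each pair $t,t'$, the asserted inequality holds for $\Phi_N$ with all large $N$. By Tychonoff's theorem, $(\alpha_N,\beta_N,\zeta_N)$ has a cluster point in the topology of pointwise convergence. This cluster point has the stated properties. □

Consider now methods that know all data except $\mathcal X$. A *query* consists of any lower semicontinuous convex function $g$ with values in $\mathbb R\cup\{+\infty\}$. The answer is some minimizer of $g$ on $\mathcal X$, or the statement that $g=+\infty$ on $\mathcal X$. For compact $\mathcal X$, each convex problem of Section 4 is one query, after minimizing out the variables other than $x$. Step 2 needs no queries. The proof below uses a resisting oracle in the manner of Nemirovski and Yudin (1983).

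THEOREM 5.1. *For all $r\ge1$ and $k\ge0$ there are a box $\mathcal B$, fixed data $c_i,G_i,H_i,\ell_i,p_{is},q_{is}$ satisfying Assumptions A, B and D on $\mathcal B$ with $r(I')=r$, and a constant $C>0$, with the following property. For all small $\varepsilon$, any deterministic method that returns an $\varepsilon$-solution for every polytope $\mathcal X\subset\mathcal B$ satisfying Assumption C needs at least*

$$C\,\varepsilon^{-(r/2+\min\{r,k\}/678)}$$

*queries in the worst case.*

*Proof.* Let $x=(w,(a_i)_{i\in I'},(t_i)_{i\in I'})$, and let $\mathcal B$ be given by $w\in[0,1]^r$, $a_i\in[0,260]^r$ and $t_i\in[0,260r]$. Put $c_i=-t_i$ and $m_i=\langle a_i,w\rangle$, and write $\phi_i:=c_i+m_i$. Set

$$s=\min\{r,k\},\qquad\eta=4(1+6s)\varepsilon,\qquad h_1=2\eta^{1/(2-\sigma)},\qquad h_2=2\eta^{1/2},$$
$$W=(h_1\mathbb Z\cap[0,1])^s\times(h_2\mathbb Z\cap[0,1])^{r-s}.$$

Then $|W|\ge h_1^{-s}h_2^{-(r-s)}$, and this is a constant multiple of $\varepsilon^{-(r/2+s/678)}$.

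For $w\in W$, let $x(w)\in\mathcal B$ have the components $w$, $t_i=\langle a_i,w\rangle$ and

$$(a_0)_j=130-\zeta(w_j)+3\beta(w_j),\qquad(a_j)_j=3-\beta(w_j)\qquad(1\le j\le s),$$
$$(a_0)_j=1-w_j\qquad(j>s).$$

All other entries of the $a_i$ are zero. Then $\phi_i(x(w))=0$ for all $i\in I'$.

Let $\mathcal X_*$ consist of the convex combinations $\sum_w\theta_wx(w)$ with all $\theta_w\le\frac12$. For $v\in W$, define $\mathcal X_v$ in the same way, but without the upper bound on $\theta_v$. The polytope $\mathcal X_v$ contains $\mathcal X_*$ and $x(v)$. It therefore satisfies Assumption C with $\mu^*\le0$, and each of its $\varepsilon$-solutions has $\max_{i\in I'}\phi_i\le\varepsilon$.

We first show that no such point lies in $\mathcal X_*$. Let $x=\sum\theta_wx(w)$ with all $\theta_w\le\frac12$, and let $\bar w=\sum\theta_ww$. Then

$$\phi_i(x)=-\sum_w\theta_w\langle a_i(w),w-\bar w\rangle.$$

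Choose $\lambda_0=1$, $\lambda_j=3+\alpha(\bar w_j)\in[0,6]$ for $1\le j\le s$, and $\lambda_i=0$ otherwise. Up to a term independent of $w$, the $j$th entry of $\sum_i\lambda_ia_i(w)$ equals $-\Phi(\bar w_j,w_j)$ for $j\le s$ and $-(w_j-\bar w_j)$ for $j>s$. Terms independent of $w$ cancel, since $\sum\theta_w(w-\bar w)=0$. By Proposition 5.2,

$$\sum_i\lambda_i\phi_i(x)\ge\sum_w\theta_w\Big[\sum_{j\le s}|w_j-\bar w_j|^{2-\sigma}+\sum_{j>s}|w_j-\bar w_j|^2\Big].$$

All grid points except at most one differ from $\bar w$ by at least half a step in some coordinate. For these the bracket is at least $\eta$, and their total weight is at least $\frac12$. Since $\sum\lambda_i\le1+6s$, we conclude that $\max_i\phi_i(x)\ge2\varepsilon$.

Next, if $v\ne v'$, then every segment from $\mathcal X_v$ to $\mathcal X_{v'}$ meets $\mathcal X_*$. Indeed, let $\theta,\theta'$ be admissible weights of its endpoints. If $\theta_v\le\frac12$, the first endpoint lies in $\mathcal X_*$. Otherwise $\theta_v>\frac12\ge\theta'_v$, so some convex combination of $\theta$ and $\theta'$ has $v$th entry $\frac12$, and hence all entries at most $\frac12$. In particular, $\mathcal X_v\cap\mathcal X_{v'}=\mathcal X_*$.

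Now answer every query as for $\mathcal X_*$. The answer is also correct for $\mathcal X_v$ unless $\inf_{\mathcal X_v}g<\inf_{\mathcal X_*}g$. By convexity of $g$ and the segment property, this happens for at most one $v$. After at most $|W|-2$ queries, two sets $\mathcal X_v$ and $\mathcal X_{v'}$ are still consistent with all answers. A point returned at this stage would have to be an $\varepsilon$-solution for both. It would then lie in $\mathcal X_*$, which is impossible. Hence at least $|W|-1$ queries are needed. □

On these instances $b_i$, $B_i$, $N_i$, $M$ and $\underline\mu$ can be chosen once for the box $\mathcal B$. Corollary 4.1 and Theorem 5.1 therefore place the best exponent of a deterministic method between

$$\frac r2+\frac{\min\{r,k\}}{678}\qquad\text{and}\qquad\frac r2+\frac{\min\{r,k\}}2.$$

The ratio of these bounds tends to one as $k/r\to0$. The exact exponent for $k\ge1$ remains open, and we have not tried to optimize the number 678. The estimates concern the dependence on $\varepsilon$. The constant $M$ may be exponentially large in the length of the input, and the method has not been tested numerically.
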